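# Doubly High-Dimensional Contextual Bandits: The Rank Determines the Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer must often apply one assortment and one price list to several markets while learning how those markets respond. Cai, Chen, Wainwright and Zhao (2023) model this as a contextual bandit with a rank-$r$ bilinear reward, in which a $d_a$-dimensional action serves $L$ targets with $d_x$-dimensional Gaussian contexts. They prove cumulative regret $O(T^{5/6}\log T)$ after a burn-in of about $(d_a+d_x)^6$ rounds, and general-purpose methods give $\tilde O(\sqrt T)$. Under the same assumptions, we determine the exact order in $T$. Around every matrix of rank $1\le r<d_a$, the local minimax regret has order $T^{r/(2r+1)}$ when $L\ge2$, and order $\sqrt T(\log T)^{-1/4}$ when $L=1$. The first rate is attained by a polynomial-time algorithm that is not told the horizon, the rank, the signal strength or the noise level. Its bound holds for every $T$ and involves no condition number. The same algorithm attains the worst-case rate $(d_a\sqrt r+r\sqrt{d_x})\sqrt T$ up to logarithmic factors, and we prove a matching lower bound.

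## 1. Introduction

Many online decisions are shared. A firm posts the same products and prices in all its regions, and then observes the revenue of each region separately. Both the decision and the description of a region may have hundreds of coordinates, so learning has to rely on low-dimensional structure.

Cai et al. (2023) proposed a low-rank bilinear model for this setting and proved that its regret can be made sublinear. They left open both a tighter bound and a matching lower bound. This raises the question: what is the best possible regret in their model? Experience with linear bandits suggests $\sqrt T$. We show that the exponent is smaller as soon as two targets share the action, and that it is set by the rank.

### 1.1. Background and Our Approach

An action $a$ in the unit ball earns mean reward $a^\top\Theta^*x_\ell$ at a target with context $x_\ell$. The total reward depends on the contexts only through their normalized sum $z$. The individual rewards also reveal what happens along the *contrasts* between contexts, and these are independent of $z$. When $\|\Theta^*z\|$ is small, every action is nearly optimal, yet the contrasts remain fully informative.

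A heuristic calculation gives the rate. Suppose that we explore in the fraction $p$ of rounds with the smallest values of $\|\Theta^*z\|$. Since $\Theta^*z$ is an $r$-dimensional Gaussian vector, each such round costs about $p^{1/r}$. The squared estimation error is about $1/(pT)$, and so is the loss of a greedy round. The total is $Tp^{1+1/r}+1/p$, whose minimum has order $T^{r/(2r+1)}$.

To make this rigorous, one must recognize the cheap rounds and choose $p$ without knowing $\Theta^*$ or its rank. One must also allow for singular values too small to detect. We do so by attaching an error certificate to each estimate and letting the certificate control exploration.

### 1.2. Main Contributions

1. **Regret below the square root.** For $L\ge2$, Theorem 1 gives regret $O(T^{r/(2r+1)})$. The bound is non-asymptotic and has no logarithmic factor in $T$.

2. **A matching lower bound around every instance.** Theorem 2 shows that this order is optimal near every matrix of rank $1\le r<d_a$. For well-conditioned matrices with $d_x$ not too large, the leading term is also sharp in $d_a$, $r$, $L$, the signal and the noise. For $L=1$, the exact order is $\sqrt T(\log T)^{-1/4}$.

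3. **The worst-case dependence on dimension.** Theorems 1 and 3 identify the minimax rate $\sigma(d_a\sqrt r+r\sqrt{d_x})\sqrt T$ up to logarithmic factors.

### 1.3. Related Literature

**Contextual and Low-Rank Bandits.** The closest result is Theorem 1 of Cai et al. (2023); all our comparisons refer to its arXiv version. A better exponent follows from reductions to online regression (Foster and Rakhlin 2020, Foster et al. 2020, Zhu et al. 2022). For one target and bounded rewards, these reductions can be combined with exponential weights on a net of rank-$r$ matrices. This gives regret $\tilde O(\sqrt{rd_a(d_a+d_x)T})$, with known rank and exponential running time.

Square-root bounds are also known for low-rank matrix bandits (Jun et al. 2019, Lu et al. 2021, Jang et al. 2024). Lee et al. (2024) obtain $\tilde O((d_a+d_x)r\sqrt T)$ in a related multinomial logit model. The fact that greedy play on a ball has quadratic loss was used by Rusmevichientong and Tsitsiklis (2010).

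**Opportunistic Exploration.** The idea of exploring when mistakes are cheap appears in Wu et al. (2018) and Guo et al. (2019), where an observed external load multiplies the regret. Here the corresponding load is $\|\Theta^*z\|$. It arises within the model and has to be learned. Our rule for selecting rounds uses reverse water-filling from rate-distortion theory (Cover and Thomas 2006).

**Adaptive Matrix Estimation.** Our estimator is a version of the noisy power method of Hardt and Price (2014), which Huang et al. (2021) used to improve dimension dependence in non-contextual bandits. Our certificate combines randomized trace estimation (Hutchinson 1989) with unbiased risk estimation, as used for low-rank confidence sets by Carpentier et al. (2019). The lower bounds use the hypercube method of Assouad (1983). We prove the versions of these tools that we need.

### 1.4. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $\|\cdot\|_{L^Q}$ for the norm of a random variable. The letters $c,C$ denote positive universal constants that may change between occurrences. For $A\neq0$, let $A^{(1)}$ be a best rank-one approximation of $A$, and let $\beta(A)=\|A-A^{(1)}\|_F/\|A\|_F$. Finally,
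$$J=\lceil\log_2(2d_a)\rceil,\qquad K=\max\{L-1,1\}\ge L/2 .$$

### 1.5. Outline

Section 2 states the model and Section 3 the algorithm. Section 4 gives the results and the structure of their proofs, and Section 5 concludes. The appendix contains all proofs.

## 2. Problem Formulation

### 2.1. Model and Regret

We use the assumptions of Theorem 1 of Cai et al. (2023). In round $t$, the learner sees contexts $x_{t,1},\dots,x_{t,L}\sim N(0,I_{d_x})$, chooses $a_t\in\mathbb R^{d_a}$ with $\|a_t\|\le1$, and observes
$$y_{t,\ell}=a_t^\top\Theta^*x_{t,\ell}+\varepsilon_{t,\ell},\qquad \varepsilon_{t,\ell}\sim N(0,\sigma^2),\quad \ell=1,\dots,L.$$
All contexts and noise variables are independent, and $\sigma>0$. The matrix $\Theta^*$ has rank $r\ge1$, and we put $S=\|\Theta^*\|_F$. With $z_t=L^{-1/2}\sum_\ell x_{t,\ell}$, the cumulative regret is
$$R_T(\Theta^*)=\sqrt L\;\mathbb E\sum_{t=1}^T\big(\|\Theta^*z_t\|-a_t^\top\Theta^*z_t\big)\le2\sqrt L\,ST .$$
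The time-averaged regret of Cai et al. is $R_T/T$.

Their algorithm perturbs some actions so that they leave the unit ball. We require every action to be feasible. A lower bound needs some such restriction, because an enlarged action can beat the benchmark.

### 2.2. Totals, Contrasts and Probes

Fix an orthogonal $L\times L$ matrix with first row $L^{-1/2}(1,\dots,1)$, and apply it to the $L$ pairs $(x_{t,\ell},y_{t,\ell})$. The first new pair has context $z_t$. The remaining $L-1$ pairs have the form
$$(w,\;a_t^\top\Theta^*w+\varepsilon),\qquad w\sim N(0,I_{d_x}),\quad\varepsilon\sim N(0,\sigma^2), \tag{1}$$
where all the $w$ and $\varepsilon$ are independent of each other and of $z_t$.

To *probe* a unit vector $a$ is to play it and record $K$ samples. If $L\ge2$, these are the contrasts (1). If $L=1$, the sample is the single observed pair.

## 3. Algorithm

The algorithm runs in stages. Let $c_0$ be a sufficiently large universal integer, and set
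$$N_1=\lceil c_0^2J^2(d_a+d_x/K)\rceil,\qquad N_j=2^{j-1}N_1 .$$

> **Algorithm 1.** For stages $j=1,2,\dots$:
>
> 1. From the output of stage $j-1$, compute a matrix $A$ and a function $\varphi:\mathbb R^{d_x}\to(0,1]$ as in Section 3.2. In stage 1, take $\varphi\equiv1$.
> 2. Start a fresh call of the routine $\mathrm{Est}(N_j)$ of Section 3.1.
> 3. In each round, with probability $\varphi(z_t)$ make the next probe that the routine requests. Otherwise play $Az_t/\|Az_t\|$.
> 4. End the stage when the routine returns its output $(\hat\Theta,\hat\delta)$.

### 3.1. Step 1: Representation Learning with a Certificate

Given a budget $N\geq N_1$, call $k\in\{1,2,4,\dots\}$ *admissible* if $k\le\min\{d_a,d_x\}$ and $NK\ge c_0J^3k(d_a+d_x)$. Call the budget *large* if $NK\ge c_0J^2d_ad_x$. The routine $\mathrm{Est}(N)$ has two parts.

**Iteration.** For each admissible $k$, let $X_k$ be an orthonormal basis of the range of a $d_a\times k$ standard Gaussian matrix. Repeat the following sweep $J$ times.

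- **(a)** For each $k$, probe every column of $X_k$ exactly $\lceil N/(kJ^2)\rceil$ times. Least squares on $w$, column by column, gives an estimate of $\Theta^{*\top}X_k$. Let $Y_k$ be an orthonormal basis of its range.
- **(b)** Draw a uniformly random orthonormal basis $o_1,\dots,o_{d_a}$. Probe each $o_l$ exactly $\lceil N/(d_aJ)\rceil$ times, or $\lceil N/d_a\rceil$ times in the last sweep. These probes are shared by all $k$. Estimate $Y_k^\top\Theta^{*\top}o_l$ by least squares on $Y_k^\top w$. If the budget is large, regress on $w$ instead and multiply the result by $Y_k^\top$. Assemble these estimates into an estimate $Z_k$ of $\Theta^*Y_k$, and replace $X_k$ by an orthonormal basis of its range.

The *candidates* are the zero matrix and the final matrices $Z_kY_k^\top$. If the budget is large, we add the unrestricted least-squares estimate of $\Theta^*$ from the last step (b).

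**Certification.** Let $q=c_0J$ and draw $g_1,\dots,g_q\sim N(0,I_{d_a})$. At each $g_i/\|g_i\|$, collect two batches of $h=K\lceil N/q\rceil$ samples. Multiply the two least-squares estimates by $\|g_i\|$ to obtain estimates $\theta_i',\theta_i''$ of $\Theta^{*\top}g_i$. Let $\hat\sigma^2$ be the unbiased residual variance of the first regression. For each candidate $M$, put
$$\hat\delta(M)^2=\Big|\frac1q\sum_{i=1}^q\langle\theta_i'-M^\top g_i,\;\theta_i''-M^\top g_i\rangle\Big|+\frac{\hat\sigma^2d_a\sqrt{d_x}}h. \tag{2}$$
Return a minimizing candidate $\hat\Theta$ and its certificate $\hat\delta=\hat\delta(\hat\Theta)$.

There are at most $J$ admissible values of $k$, and they sum to at most $2d_a$. The routine therefore uses at most $5N+3d_aJ+2q\le10N$ probes.

### 3.2. Step 2: Policy Learning

Let $\hat S=\|\hat\Theta\|_F$. If $\hat\delta\ge\hat S$, take $\varphi\equiv1$. Otherwise let $\epsilon=\hat\delta/\hat S\in(0,1)$.

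If $L=1$, take $A=\hat\Theta$ and $\varphi\equiv f(\epsilon^2)$, where $f(x)=x\log(e/x)$.

If $L\ge2$, take $A=\hat\Theta^{(1)}$ when $\beta(\hat\Theta)\le\epsilon\log(1/\epsilon)$, and $A=\hat\Theta$ otherwise. Let $\hat v_1,\dots,\hat v_{d_x}$ be a full basis of right singular vectors of $\hat\Theta$, with singular values $\hat s_1\ge\dots\ge\hat s_{d_x}\ge0$. Define
$$\Sigma=\sum_i\min\{1,\gamma^2/\hat s_i^2\}\,\hat v_i\hat v_i^\top,\qquad\varphi(z)=\exp\big(-\tfrac12z^\top(\Sigma^{-1}-I)z\big),$$
where $\gamma\in(0,\hat s_1)$ solves
$$\sqrt{\det\Sigma}\;\|\hat\Theta\Sigma^{1/2}\|_F=\epsilon^2\hat S. \tag{3}$$
The left side increases continuously from $0$ to $\hat S$, so a solution exists. A round is then a probe with probability $p=\sqrt{\det\Sigma}$, and given that it is one, $z_t\sim N(0,\Sigma)$. Thus (3) balances the estimated costs of exploring and exploiting.

For every $L$, the decision to probe is independent of the contexts and noise in the recorded samples. Each call of Est therefore receives fresh independent samples of the form (1), whatever the schedule.

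**Remark 1 (Adaptivity).** The only inputs are $d_a$, $d_x$ and $L$. The computations are least squares, matrix factorizations and one scalar equation per stage.

## 4. Regret Analysis

### 4.1. Instance-dependent Regret Bound

Define a learning time and two start-up times by
$$\tau=\frac{\sigma^2r\,(d_a^2+rd_xJ^3)}{LS^2},\qquad B_1=J^3\Big(d_a+\frac{r(d_a+d_x)}L\Big),\qquad B_2=J^3d_a\Big(1+\frac{d_x}L\Big).$$
Also let
$$\Psi_T(x)=\begin{cases}\min\big\{T,\;x^{\frac{r+1}{2r+1}}\,T^{\frac r{2r+1}}\big\},&L\ge2,\\[3pt]\min\big\{T,\;\sqrt{xT\log(e+T/x)}\big\},&L=1.\end{cases}$$

**Theorem 1.** *There are universal constants $c_0$ and $C$ such that, for every $\Theta^*$ of rank $r\geq1$ and every $T\ge1$, Algorithm 1 satisfies*
$$R_T(\Theta^*)\le C\sqrt L\,S\,\min\big\{\Psi_T(\tau+B_1),\;\Psi_T(\tau)+B_2\big\}.$$

**Remark 2 (Dependence on $T$).** For $L\ge2$, the time-averaged regret is $O(T^{-(r+1)/(2r+1)})$, compared with $O(T^{-1/6}\log T)$ in Cai et al. (2023). Rank one gives $T^{-2/3}$. The values $L=31$ and $r=4$ from their first case study give $T^{-5/9}$.

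**Remark 3 (Burn-in).** The first branch of the minimum beats the trivial bound once $T$ exceeds a constant multiple of $\tau+B_1$, which does not involve $d_ad_x$. The second branch shows that the start-up cost stays bounded as $T$ grows.

**Remark 4 (Dependence on dimension).** For $L\ge2$ we have $\Psi_T(x)\le\sqrt{xT}$, so
$$R_T\le C\sigma\sqrt{r(d_a^2+rd_xJ^3)T}+C\sqrt L\,S\min\{\sqrt{B_1T},B_2\}. \tag{4}$$
For $r=1$ and $d_x=d_a^2$, the leading term is $\tilde O(d_a\sqrt T)$, whereas the regression reductions give $\tilde O(d_a^{3/2}\sqrt T)$. The leading terms of Cai et al. do not contain $d_a$, since their exploration leaves the ball. Their bound applies only when $d_a+d_x$ is at most of order $T^{1/6}$, and there the first term of (4) is $\tilde O(\sigma\sqrt r\,T^{2/3})$.

### 4.2. Optimality

**Theorem 2.** *Let $\Theta_0$ have rank $1\le r<d_a$ and smallest nonzero singular value $s$. Put*
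$$S_0=\|\Theta_0\|_F,\qquad\kappa=\frac{S_0}{\sqrt r\,s},\qquad\tau_0=\frac{\sigma^2(d_a-r)^2}{Ls^2}.$$
*For every $T\ge\tau_0$ and every policy, some rank-$r$ matrix $\Theta$ with $\|\Theta-\Theta_0\|_F\le S_0(\tau_0/T)^{1/4}$ satisfies*
$$R_T(\Theta)\ge\frac{c\sqrt L\,S_0}{\kappa^2}\times\begin{cases}\tau_0^{\frac{r+1}{2r+1}}\,T^{\frac r{2r+1}},&L\ge2,\\[3pt]\sqrt{\tau_0T}\,\big(1+r^{-1}\log(T/\tau_0)\big)^{-1/4},&L=1.\end{cases}$$

The policy may know $\Theta_0$, $\sigma$ and $T$. The bound of Theorem 1 is uniform over this neighborhood, so for $L\ge2$ the local minimax regret has order exactly $T^{r/(2r+1)}$. If also $\kappa=O(1)$, $r\le d_a/2$ and $rd_xJ^3\le d_a^2$, then $\tau\le8\tau_0$, and the leading terms agree up to a constant factor.

For $L=1$, Algorithm 1 is within a factor $(\log T)^{3/4}$ of the lower bound. A separate policy removes this factor, with a constant that we do not track.

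**Proposition 1.** *Let $L=1$. There is a policy, not depending on $T$ or $\Theta^*$, such that $R_T\le C'\sqrt T(\log T)^{-1/4}$ for all $T\ge2$. Here $C'$ depends only on $d_a$, $d_x$, $\sigma$, and upper and lower bounds on the nonzero singular values of $\Theta^*$.*

The square root returns when the signal is allowed to shrink with $T$.

**Theorem 3.** *For all $1\le r\le\min\{d_a,d_x\}$, $S_0>0$ and $T\ge1$, every policy satisfies*
$$\sup_{\operatorname{rank}\Theta\le r,\ \|\Theta\|_F\le S_0}R_T(\Theta)\ge c\min\Big\{\sqrt L\,S_0T,\;\sigma\big(d_a\sqrt r+r\sqrt{d_x}\big)\sqrt T\Big\}.$$

For $L\ge2$, the bound (4) matches this up to a factor $J^{3/2}$ and a term bounded in $T$. If $S_0\le\sigma\sqrt r$ and $L\le d_a$, then $LS_0^2B_1\le2\sigma^2rJ^3(d_a^2+rd_x)$, so that term is absorbed at every horizon. Under the same condition on $S_0$, the match holds for $L=1$ with a further factor $\sqrt{\log(e+T)}$.

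### 4.3. Proof Sketch

The proof of Theorem 1 bounds the estimation error and then the regret of one stage. We use moments instead of failure probabilities, which avoids logarithms of $T$.

Call a nonnegative random variable *tame* if, for each $Q\ge1$, its $L^Q$ norm is bounded in terms of $Q$ and $c_0$ alone, once $c_0$ is large enough in terms of $Q$. By Hölder's inequality, sums and products of a fixed number of tame variables are tame.

#### 4.3.1. Bounding the Estimation Error

**Proposition 2.** *For $N\ge N_1$, there is a tame $W\ge1$ such that the output of $\mathrm{Est}(N)$ satisfies*
$$\|\hat\Theta-\Theta^*\|_F\le W\hat\delta,\qquad\min\{1,\hat\delta^2/S^2\}\le W\tau'/N,$$
*where $\tau'=\tau+B_1$. If $N\ge8c_0^2B_2$, one may take $\tau'=\tau$.*

Its proof follows each singular vector through the iteration. No spectral gap is needed, because Gaussian noise is unlikely to shrink a wide matrix much in any direction.

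**Lemma 1.** *Let $M\in\mathbb R^{r\times k}$ have rank $r$, with $k\ge c_0r$. Let $E$ have i.i.d. centered Gaussian columns, and put $Z=M+E$. Then $(ZZ^\top)^{-1}\preceq W(MM^\top)^{-1}$ for a tame $W$.*

#### 4.3.2. Bounding the Expected Regret

For $A\ne0$ and $z\sim N(0,I_{d_x})$, define the greedy loss
$$\mathcal L(A)=\mathbb E\big[\|\Theta^*z\|-\langle\Theta^*z,Az\rangle/\|Az\|\big].$$

**Lemma 2.** *If $\|A-\Theta^*\|_F\le\eta\|A\|_F$ with $\eta>0$, then*
$$\mathcal L(A)\le C\eta^2\|A\|_F\Big(1+\log_+\frac1{\max\{\eta,\beta(A)\}}\Big).$$
*If $A$ and $\Theta^*$ both have rank one, then $\mathcal L(A)\le\eta^2\|A\|_F$.*

The next lemma is the source of the exponent. Put $\alpha=r/(r+1)$.

**Lemma 3.** *Suppose that a stage with budget $N$ starts from a pair with $\|\hat\Theta-\Theta^*\|_F\le W\hat\delta$, for a number $W\ge1$. Let $x=\min\{1,\hat\delta^2/S^2\}$. Given the past, the expected regret of the stage in rounds $t\le T$ is at most*
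$$CW^4\sqrt L\,S\times\begin{cases}T^{1-\theta}N^\theta x^{1-\theta\alpha}\ \text{ for every }\theta\in[\tfrac14,1],&L\ge2,\\ \min\{N,\,Tf(x)\},&L=1.\end{cases}$$

Substituting Proposition 2 and summing over stages gives two geometric series, and hence Theorem 1.

## 5. Conclusions and Future Directions

Sharing an action across targets separates the cost of exploration from the information it yields. In the model of Cai et al. (2023), this lowers the local minimax exponent from $1/2$ to $r/(2r+1)$.

Several questions remain. Theorem 2 excludes $r=d_a$, and the two local bounds differ in their dependence on $d_x$ when $d_x$ is very large. The gain also relies on contexts whose sum can nearly cancel, so other context distributions may give other exponents. We have not optimized the constants or tested the algorithm on data.

## Appendix. Technical Details for Proofs

Throughout, $m=d_a$ and $n=d_x$. In A.1–A.3, the letter $W$ denotes a tame variable, at least $1$, that may change between occurrences. Constants there may depend on $c_0$ and on the moment order, both of which are fixed in A.2.

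### A.1. Proof of Proposition 2

**Preliminaries.** We use three facts.

*(F1)* If $\chi\sim\chi^2_d$ and $p$ is a positive integer, the product formulas for moments give $\|\chi\|_{L^p}\le d+2p$. They also give $\|d/\chi\|_{L^p}\le2$ when $p\le d/4$. By Jensen's inequality, both bounds hold for convex combinations of $\chi^2_d$ variables.

Now take $p=QJ$ with $Q$ an integer, and bound a maximum of $p$th powers by their sum. For at most $4c_0m$ such variables, however dependent, we get
$$\max_i\chi_i\le W(d+J),\qquad\text{and}\qquad\max_i d/\chi_i\le W\ \text{ if }d\ge c_0J/2 .$$

*(F2)* A $d\times d'$ standard Gaussian matrix satisfies $\mathbb P(\|G\|_{\rm op}>\sqrt d+\sqrt{d'}+t)\le e^{-t^2/2}$ (Wainwright 2019, Theorem 6.1). Hence $\|G\|_{\rm op}^2\le W(d+d')$.

*(F3)* Consider least squares with an $h\times d$ standard Gaussian design $G$, where $h\ge d$, and independent $N(0,\nu^2)$ noise. Its error has the law of $\nu g/\sqrt\chi$, where $g\sim N(0,I_d)$ and $\chi\sim\chi^2_{h-d+1}$ are independent. Indeed, $1/[(G^\top G)^{-1}]_{11}$ is the squared distance of the first column from the span of the others, so it is $\chi^2_{h-d+1}$. By rotation invariance, all one-dimensional marginals of the two laws agree. We realize this representation on an enlarged probability space.

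By construction, every regression in Est with $d$ regressors has at least $c_0Jd$ samples. Thus (F1) applies to the variables $\chi$ in (F3).

**Step 1: the certificate.** Let $\Phi=\sigma^2m\sqrt n/h$, with $h$ as in (2). For a candidate $M$, put
$$f_i=(\Theta^*-M)^\top g_i,\qquad H(M)=q^{-1}\textstyle\sum_i\|f_i\|^2 .$$
Given the candidates, $H(M)$ equals $\|\Theta^*-M\|_F^2$ times a convex combination of $\chi_q^2/q$ variables. By (F1), simultaneously for the at most $J+2$ candidates,
$$W^{-1}\|\Theta^*-M\|_F^2\le H(M)\le W\|\Theta^*-M\|_F^2 .$$

By (F3), the errors $\eta_i',\eta_i''$ of $\theta_i',\theta_i''$ are independent standard Gaussian vectors multiplied by random scales. The largest scale $\lambda$ satisfies $\lambda^2\le W\sigma^2m/h$. The average in (2) equals
$$H(M)+\frac1q\sum_i\langle f_i,\eta_i'+\eta_i''\rangle+\frac1q\sum_i\langle\eta_i',\eta_i''\rangle .$$
The last term has absolute value at most $W\lambda^2\sqrt n\le W\Phi$.

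Given the $f_i$ and the scales, the middle term is Gaussian with variance at most $2\lambda^2H(M)/q$. Its absolute value is therefore at most $H(M)/2+\xi_M^2\lambda^2/q$ for a standard normal $\xi_M$. By (F1), this is at most $H(M)/2+W\Phi$ for all candidates.

Both $\hat\sigma^2/\sigma^2$ and its reciprocal are tame. Hence, for all candidates,
$$\|\Theta^*-M\|_F^2\le W\hat\delta(M)^2,\qquad\hat\delta(M)^2\le W\big(\|\Theta^*-M\|_F^2+\Phi\big). \tag{5}$$
This proves the first claim.

The second claim is trivial if $N<4c_0^2B_1$, so assume $N\ge4c_0^2B_1$. Since $Jm\sqrt n\le m^2+J^2n$, we have $\Phi\le CS^2\tau/N$. Let $\nu^2=\sigma^2$ if the budget is large, and $\nu^2=\sigma^2+JS^2/m$ otherwise. The condition $N\ge8c_0^2B_2$ implies both that $N\ge4c_0^2B_1$ and that the budget is large. By (5), it now suffices to find one candidate with
$$\|M-\Theta^*\|_F^2\le W\,\frac{r(\nu^2m^2+\sigma^2rnJ^3)}{NL}. \tag{6}$$

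**Step 2: nearly full rank.** Suppose $\min\{m,n\}<2c_0r$. Then $mn\le2c_0r(m+n)$, so the budget is large. By (F3), the unrestricted candidate has squared error at most $W\sigma^2m^2n/(NK)$. Since $m^2n\le4c_0^2r(m^2+rn)$, it satisfies (6).

In the remaining case, the power of two $k\in[c_0r,2c_0r)$ is admissible. We analyze this $k$ and drop the subscript.

**Step 3: the noise in a sweep.** All statements in this step are conditional on the past. In step (a), the estimate is $\Theta^{*\top}X+E$ with $E=G\Lambda$. Here $G$ is standard Gaussian and $\Lambda$ is an independent diagonal matrix whose condition number is tame. Moreover,
$$\|E\|_{\rm op}^2\le W\sigma^2nkJ^2/(NK).$$

In step (b), if we regress on $Y^\top w$, the omitted part of $w$ acts as independent Gaussian noise. The noise variance at $o_l$ is then at most $\sigma^2+\|\Theta^{*\top}o_l\|^2$. Writing a standard Gaussian vector $g$ as its length times its direction gives
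$$\big\|\,m\|\Theta^{*\top}o_l\|^2\big\|_{L^p}\le\big\|\,\|\Theta^{*\top}g\|^2\big\|_{L^p}\le(1+2p)S^2 .$$
As in (F1), it follows that $\max_l\|\Theta^{*\top}o_l\|^2\le WJS^2/m$. So for either kind of budget, the estimate is $\Theta^*Y+E$ with $E=O\Lambda G$, where $O=(o_1,\dots,o_m)$ and $G$ is independent of $(O,\Lambda)$. We have
$$\|E\|_{\rm op}^2\le W\nu^2m^2J/(NK),$$
and the factor $J$ is absent in the last sweep.

**Step 4: a recursion for each singular vector.** Write $\Theta^*=UDV^\top$ with $D=\operatorname{diag}(s_1,\dots,s_r)$, and fix $i\le r$. Define
$$1+t_X=[(U^\top XX^\top U)^{-1}]_{ii}=\min\{\|x\|^2:\ x\in\operatorname{range}X,\ U^\top x=e_i\}.$$
Define $t_Y$ in the same way with $V$ in place of $U$. The minimizer is the $i$th singular vector plus a vector orthogonal to it. In particular, $\|(I-YY^\top)v_i\|^2\le t_Y$.

In step (a), put $M=DU^\top X$ and $Z'=M+V^\top G\Lambda$. Apply Lemma 1 to $Z'\Lambda^{-1}$, conditionally on $\Lambda$. Since the condition number of $\Lambda$ is tame, we get $(Z'Z'^\top)^{-1}\preceq W(MM^\top)^{-1}$. The least-norm solution of $Z'b=e_i$ therefore has $\|b\|^2\le W(1+t_X)/s_i^2$. The vector
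$$(\Theta^{*\top}X+E)b=v_i+(I-VV^\top)Eb$$
lies in the range of $Y$. Hence
$$s_i^2t_Y\le W\|E\|_{\rm op}^2(1+t_X).$$
In step (b), the matrix $U^\top O\Lambda G$ has i.i.d. Gaussian columns given $(O,\Lambda)$. The same inequality follows with $X$ and $Y$ exchanged.

Fix $Q$, and put $\zeta_X=s_i^2\|t_X\|_{L^Q}$ and $\zeta_Y=s_i^2\|t_Y\|_{L^Q}$. Taking conditional moments first, successive half-sweeps satisfy
$$\zeta_Y\le\lambda_Y(1+\zeta_X/s_i^2),\qquad\zeta_X^{\rm new}\le\lambda_X(1+\zeta_Y/s_i^2),$$
where $\lambda_Y=C\sigma^2nkJ^2/(NK)$ and $\lambda_X=C\nu^2m^2J/(NK)$.

The initial $X$ spans the range of a Gaussian matrix $G$. Solving $U^\top Gb=e_i$ shows that $1+t_X\le\|G\|_{\rm op}^2/\chi$ with $\chi\sim\chi^2_{k-r+1}$, and this is at most $Wm$. So the first $\zeta_Y$ is at most $Cm\lambda_Y$.

Let $\bar\lambda=\sqrt{\lambda_X\lambda_Y}$. If $s_i^2\ge2\bar\lambda$, the recursion gives
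$$\zeta_Y^{\rm new}\le\lambda_Y+\bar\lambda+\zeta_Y/4 .$$
Since $4^{J-1}\ge m$, the final $\zeta_Y$ is at most $C(\lambda_Y+\bar\lambda)$. If $s_i^2<2\bar\lambda$, then $s_i^2\|(I-YY^\top)v_i\|^2\le2\bar\lambda$ directly. Summing over $i$ and using $\bar\lambda\le\lambda_X/J+J\lambda_Y$, we obtain
$$\big\|\,\|\Theta^*(I-YY^\top)\|_F^2\big\|_{L^Q}\le Cr(\lambda_X/J+J\lambda_Y).$$

Finally, $\|ZY^\top-\Theta^*\|_F^2=\|\Theta^*(I-YY^\top)\|_F^2+\|E\|_F^2$, where $E$ is the noise of the last step (b). As $\|E\|_F^2\le Wk\nu^2m^2/(NK)$, this proves (6). ∎

### A.2. Proof of Theorem 1

Let $\mathcal R_j$ be the expected regret of stage $j$ in rounds $t\le T$, divided by $\sqrt LS$. For $j\ge2$, apply Proposition 2 to the preceding call, whose budget is $N_j/2$. We may take $W$ to be the smallest number at least $1$ for which its two inequalities hold. Then $W$ is a function of that call's output. Fix $c_0$ so large that $\mathbb EW^5\le C$.

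**Case $L\ge2$.** Let $N_*=(T\tau'^\alpha)^{1/(1+\alpha)}$. Lemma 3 gives
$$\mathcal R_j\le CT^{1-\theta}N_j^\theta\Big(\frac{\tau'}{N_j}\Big)^{1-\theta\alpha}=C\,\frac{T\tau'}{N_*}\Big(\frac{N_j}{N_*}\Big)^{\theta(1+\alpha)-1}.$$
Take $\theta=1$ when $N_j\le N_*$, so that the last exponent is at least $1/2$. Otherwise take $\theta=1/4$, so that it is at most $-1/2$. The sum over the stages to which $\tau'$ applies is thus at most
$$CT\tau'/N_*=C\,\tau'^{\frac{r+1}{2r+1}}\,T^{\frac r{2r+1}} .$$

**Case $L=1$.** We may assume $T\ge\tau'$. Put $N_*=\sqrt{\tau'T\log(eT/\tau')}$, which lies in $[\tau',T]$. Stages with $N_j\le N_*$ contribute at most $CN_*$.

The function $f$ is increasing on $(0,1]$, and $f(\min\{1,bx\})\le bf(x)$ for $b\ge1$. The later stages therefore contribute at most
$$C\sum_{N_j>N_*}Tf(\tau'/N_j)\le CTf(\tau'/N_*)\le CN_* .$$

**Combining the stages.** Since $\sum_j\mathcal R_j\le2T$, in both cases these stages contribute at most $C\Psi_T(\tau')$. Stage 1 contributes at most $2\min\{T,10N_1\}\le C\Psi_T(\tau+B_1)$. Taking $\tau'=\tau+B_1$ proves the first branch.

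For the second branch, note that $\mathcal R_j\le CN_j$ for every $j$. The stages with $N_j<16c_0^2B_2$ therefore contribute at most $CB_2$. All later stages admit $\tau'=\tau$. ∎

### A.3. Proof of Lemma 1

Let $\Omega$ be the covariance of a column of $E$. After multiplying on the left by an invertible matrix, we may assume $MM^\top+k\Omega=I$. It suffices to show that $1/s_{\min}(Z)$ is tame. By (F2), $\|Z\|_{\rm op}$ is tame.

For a unit vector $v$, we have $Z^\top v\sim N(\mu,b^2I_k/k)$ with $\|\mu\|^2+b^2=1$. Let $t\le1/8$. If $b>0$, the density of this vector on the centered ball of radius $2t$ is at most
$$\Big[\frac{\sqrt k}{b}\exp\Big(-\frac{(\sqrt{1-b^2}-1/4)_+^2}{2b^2}\Big)\Big]^k\le(C\sqrt k)^k .$$
The ball has volume at most $(Ct/\sqrt k)^k$. So $\mathbb P(\|Z^\top v\|\le2t)\le(Ct)^k$, and this also holds when $b=0$.

A union bound over a $t^2$-net of the unit sphere gives
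$$\mathbb P(s_{\min}(Z)\le t)\le\mathbb P(\|Z\|_{\rm op}>1/t)+(3/t^2)^r(Ct)^k .$$
For $t$ below a threshold depending only on $c_0$, the last term is at most $3C^{c_0}t^{c_0-2}$. This proves tameness. ∎

### A.4. Proof of Lemma 2

For vectors $u$ and $v\ne0$,
$$\|u\|-\frac{\langle u,v\rangle}{\|v\|}\le\min\Big\{2\|u-v\|,\ \frac{\|u-v\|^2}{2\|v\|}\Big\}. \tag{7}$$
The first bound is the triangle inequality. The second follows from $\|u\|^2+\|v\|^2\ge2\|u\|\|v\|$.

Rescale so that $\|A\|_F=1$. Let $F=\Theta^*-A$, and let $b_1\ge b_2\ge\cdots$ be the singular values of $A$. For $y>0$, weight the law of $z$ by $\exp(-\|Az\|^2/(2y^2))$. The result is $P_y=\prod_i(1+b_i^2/y^2)^{-1/2}$ times a centered Gaussian law with covariance at most $I$. Hence
$$\mathbb E\big[\|Fz\|^j\,\mathbf 1\{\|Az\|\le y\}\big]\le\sqrt e\,\eta^jP_y,\qquad j=1,2.$$
We have $\sum_{i<l}b_i^2b_l^2\ge(1-b_1^2)/2=\beta(A)^2/2$. Expanding the product thus gives $P_y\le\min\{1,\,y,\,\sqrt2y^2/\beta(A)\}$.

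Use the first bound in (7) when $\|Az\|\le\eta$, and the second otherwise. Writing $1/\|Az\|=\int_{\|Az\|}^\infty y^{-2}dy$, we get
$$\mathcal L(A)\le C\eta P_\eta+C\eta^2\int_\eta^\infty P_y\,y^{-2}\,dy .$$
Let $y_0=\max\{\eta,\beta(A)\}$. The integral up to $y_0$ is at most $\sqrt2$, and the rest is at most $1+\log_+(1/y_0)$. This proves the first claim.

If $A=uv^\top$ with unit $u,v$, the greedy action is $u\operatorname{sign}(v^\top z)$, and its mean reward is $\sqrt{2/\pi}\,u^\top\Theta^*v$. When $\Theta^*$ has rank one, it follows that $\mathcal L(A)=\sqrt{2/\pi}\,(S-\langle\Theta^*,A\rangle)$. Now apply (7) with the Frobenius inner product. ∎

### A.5. Proof of Lemma 3

Let $p=\mathbb E\varphi(z)$. The stage has expected length at most $10N/p$. Given the past, each of its rounds has expected regret at most $\sqrt L\rho$, where
$$\rho=\min\big\{2S,\ \mathcal L(A)+2\,\mathbb E[\varphi(z)\|\Theta^*z\|]\big\},$$
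and $\rho=2S$ if $\varphi\equiv1$. Whether a round belongs to the stage is known before it begins. So it suffices to bound $\rho\min\{T,10N/p\}$. For $L\geq 2$ we also use $\min\{a,b\}\le a^{1-\theta}b^\theta$.

When $L\ge2$ and $\hat\delta<\hat S$, the eigenvalues of $\Sigma$ lie in $[p^2,1]$. Thus $p\hat S\le\|\hat\Theta\Sigma^{1/2}\|_F\le\hat S$, and (3) gives
$$\epsilon^2\le p\le\epsilon. \tag{8}$$
The bound $p\ge\epsilon^2$ also holds when $L=1$.

**Uninformative estimates.** Suppose $\hat S\le2W\hat\delta$. Then $p\ge1/(4W^2)$. Also $S\le3W\hat\delta$, so $x\ge1/(9W^2)$. The claim follows from $\rho\le2S$.

From now on assume $\hat S>2W\hat\delta$. Then $\hat S/2\le S\le3\hat S/2$, and hence $\epsilon^2\le3x$.

**One target.** Lemma 2 with $\eta=W\epsilon$ gives $\rho\le CW^2Sp$. Since $p=f(\epsilon^2)\le3f(x)$, the claim follows.

In the rest of the proof, $L\ge2$ and $\beta=\max\{\beta(\hat\Theta),\epsilon\}$.

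**The regret of a round.** We claim that
$$\rho\le CW^3S\epsilon^2\,\Gamma,\qquad\Gamma=\begin{cases}1,&r=1,\\ \log^3(e/\beta),&r\ge2.\end{cases} \tag{9}$$
For the exploration term, (3) and (8) give
$$\mathbb E[\varphi(z)\|\Theta^*z\|]\le p\|\Theta^*\Sigma^{1/2}\|_F\le\epsilon^2\hat S+pW\epsilon\hat S\le2W\epsilon^2\hat S .$$
For the greedy term, note that $r=1$ implies $\beta(\hat\Theta)\le W\epsilon$. There are two cases.

- Suppose $\beta(\hat\Theta)>\epsilon\log(1/\epsilon)$, so that $A=\hat\Theta$. Lemma 2 gives $\mathcal L(A)\le CW^2\epsilon^2\hat S\log(e/\beta)$. If $r=1$, then $\log(1/\epsilon)<W$, so the logarithm is at most $2W$.
- Otherwise $A=\hat\Theta^{(1)}$. Since $\beta(\hat\Theta)\le1/e$, we have $\|A\|_F\ge\hat S/2$. If $r=1$, use the rank-one part of Lemma 2 with $\eta=4W\epsilon$. If $r\ge2$, use its first part with $\eta=2W\epsilon\log(e/\epsilon)$ to get $\mathcal L(A)\le CW^2\epsilon^2\hat S\log^3(e/\epsilon)$. Here $\beta\le\epsilon\log(e/\epsilon)\le2\sqrt\epsilon$, so $\log(e/\epsilon)\le C\log(e/\beta)$.

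This proves (9).

**The frequency of probes.** The $i$th eigenvalue of $\Sigma$ minimizes $b\mapsto\hat s_i^2b-\gamma^2\log b$ on $(0,1]$. These eigenvalues therefore minimize $\sum_i\hat s_i^2b_i$ among all $b\in(0,1]^n$ with $\prod_ib_i=p^2$.

Let $u=(p/\beta)^{1/r}$, which is at most $1$ by (8). Compare with
$$b_1=\beta^2u^2,\qquad b_2=\dots=b_r=u^2,\qquad b_i=1\quad(i>r).$$
By the Eckart–Young theorem, $\sum_{i>r}\hat s_i^2\le\|\hat\Theta-\Theta^*\|_F^2$. Hence $\|\hat\Theta\Sigma^{1/2}\|_F\le\hat S(2\beta u+W\epsilon)$, and (3) yields
$$\epsilon^2\le2p\beta u+Wp\epsilon .$$
Put $p_*=\epsilon^{2\alpha}\beta^{1-2\alpha}\le\epsilon$. Then $p\beta u=\epsilon^2(p/p_*)^{1/\alpha}$. If $p\le p_*$, the last display gives $1\le(2+W)p/p_*$. So in all cases
$$p\ge p_*/(3W). \tag{10}$$

**Conclusion.** By (9) and (10),
$$\rho\,T^{1-\theta}(10N/p)^\theta\le CW^4S\,T^{1-\theta}N^\theta\,\epsilon^{2(1-\theta\alpha)}\cdot\Gamma\beta^{\theta(2\alpha-1)} .$$
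The last factor equals $1$ if $r=1$. If $r\ge2$, it is at most $\beta^{1/12}\log^3(e/\beta)\le C$. Finally, use $\epsilon^2\le3x$. ∎

### A.6. Proofs of Theorems 2 and 3

Both proofs use a family
$$\Theta_\omega=\Theta_0+\delta\,U'\omega V^\top,\qquad\omega\text{ uniform on }\{\pm1\}^{m'\times n'},$$
where $U'$ and $V$ have orthonormal columns $u_i'$ and $v_j$. Expectations include this prior. Let $\bar\omega_t$ be the posterior mean given everything available when $a_t$ is chosen. The current contexts are independent of $(\omega,\bar\omega_t)$. Put
$$I=\mathbb E\sum_{t\le T}\sum_{\ell\le L}\|U'^\top a_t\|^2\,\|V^\top x_{t,\ell}\|^2 .$$

**Lemma 4.** *If $\delta^2I\le\sigma^2m'n'/16$, then $\mathbb E\|\bar\omega_t\|_F^2\le m'n'/4$ for all $t\le T$.*

*Proof.* The quantity $\mathbb E|\bar\omega_{t,ij}|$ is the total variation distance between the laws of the available data given $\omega_{ij}=1$ and given $\omega_{ij}=-1$. By convexity and Pinsker's inequality, it is at most $\sqrt{\mathrm{KL}_{ij}/2}$. Here $\mathrm{KL}_{ij}$ is the prior average of the divergence over $T$ rounds caused by flipping $\omega_{ij}$. The chain rule gives
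$$\mathrm{KL}_{ij}=\frac{2\delta^2}{\sigma^2}\,\mathbb E\sum_{t,\ell}\langle u_i',a_t\rangle^2\langle v_j,x_{t,\ell}\rangle^2 .$$
Average over $(i,j)$, apply Jensen's inequality, and use $\bar\omega_{t,ij}^2\le|\bar\omega_{t,ij}|$. ∎

We also use that, for any matrix $F$ and standard Gaussian $z$,
$$\mathbb E\|Fz\|\ge\sqrt{2/\pi}\,\|F\|_F. \tag{11}$$
This follows from $(\sum_ib_iz_i^2)^{1/2}\ge\sum_ib_i|z_i|$ for nonnegative weights $b_i$ summing to one.

#### A.6.1. Proof of Theorem 2

Write $\Theta_0=UDV^\top$ with $D$ of size $r\times r$. Let $U'$ span the orthogonal complement of $U$, so that $m'=m-r$ and $n'=r$. Every $\Theta_\omega$ has rank $r$. Define
$$v(p)=\begin{cases}p^{1/r},&L\ge2,\\(1+r^{-1}\log(1/p))^{-1/2},&L=1,\end{cases}$$
and let $p\in(0,1]$ solve $p^2v(p)=\tau_0/T$. For small universal constants $c_1,c_2\in(0,1)$, put
$$u=c_1v(p),\qquad\eta^2=c_2\,p\,v(p),\qquad\delta^2=\eta^2s^2/m',\qquad F=\delta\omega .$$
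Then $\|F\|_F^2=\eta^2rs^2$ and $\eta^4\le\tau_0/T$. The family therefore lies in the stated neighborhood.

In a given round, write
$$\xi=V^\top z_t,\qquad\mu=\Theta_\omega z_t=UD\xi+U'F\xi,\qquad\Delta_t=\|\mu\|-\langle a_t,\mu\rangle .$$
Also write $\chi=\sum_\ell\|V^\top x_{t,\ell}\|^2=\|\xi\|^2+\chi'$, where $\chi'\sim\chi^2_{r(L-1)}$ is independent of $\xi$. Let $\mathcal G=\sum_t\mathbb E\Delta_t$, so that the Bayes regret is $\sqrt L\,\mathcal G$.

**Step 1: cheap rounds carry little information.** Let $\mathcal C=\{u\chi>\sqrt rL\|\xi\|\}$. We claim that, for small enough $c_1$,
$$\mathbb E[\chi\mathbf 1_{\mathcal C}]\le rLp. \tag{12}$$

Suppose $L\ge2$. According to which summand of $\chi$ is larger,
$$\chi\mathbf 1_{\mathcal C}\le2\|\xi\|^2\Big(\frac{2u\|\xi\|}{\sqrt r}\Big)^r+2\chi'\,\mathbf 1\Big\{\|\xi\|<\frac{2u\chi'}{\sqrt rL}\Big\}.$$
A Chernoff bound gives $\mathbb P(\|\xi\|\le\sqrt r\,y)\le(\sqrt e\,y)^r$. By (F1), $\mathbb E\|\xi\|^{r+2}\le(5r)^{r/2+1}$ and $\mathbb E\chi'^{\,r+1}\le(3rL)^{r+1}$. Hence $\mathbb E[\chi\mathbf 1_{\mathcal C}]\le rL(Cu)^r$, which gives (12).

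If $L=1$, then $\mathcal C=\{\chi>r/u^2\}$. For $c_1\le1/4$,
$$\mathbb E[\chi\mathbf 1_{\mathcal C}]\le e^{-r/(4u^2)}\,\mathbb E[\chi e^{\chi/4}]\le e^{-4r}p^4\cdot2^{1+r/2}r\le rp .$$

**Step 2: other information costs regret.** Feasibility gives $\|a_t-\mu/\|\mu\|\|^2\le2\Delta_t/\|\mu\|$. Since $\|\mu\|\ge s\|\xi\|$,
$$\|U'^\top a_t\|^2\le\frac{2\|F\xi\|^2}{s^2\|\xi\|^2}+\frac{4\Delta_t}{s\|\xi\|}.$$
Use this bound off $\mathcal C$, and $\|U'^\top a_t\|\le1$ on $\mathcal C$. The direction of $\xi$ is uniform and independent of $(\chi,F)$. We obtain
$$I\le rL\Big(2T\eta^2+\frac{4\mathcal G}{\sqrt r\,s\,u}+Tp\Big).$$

Suppose that $\mathcal G\le T\eta^2\sqrt r\,s$. Then $I\le(3+4/c_1)rLTp$, and
$$\frac{\delta^2I}{\sigma^2m'r}\le\Big(3+\frac4{c_1}\Big)\frac{\eta^2Tp}{\tau_0}=\Big(3+\frac4{c_1}\Big)c_2\le\frac1{16}$$
for small enough $c_2$. With $\bar F=\delta\bar\omega_t$, Lemma 4 then gives
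$$\mathbb E\|F-\bar F\|_F^2\ge\tfrac34\eta^2rs^2\quad\text{for all }t\le T. \tag{13}$$

**Step 3: uncertainty costs regret.** The posterior mean of $\mu$ is $\bar\mu=UD\xi+U'\bar F\xi$. No action has larger posterior reward than $\bar a=\bar\mu/\|\bar\mu\|$. The vector $y=\mu-\bar\mu$ lies in the range of $U'$, so
$$\|\mu\|-\langle\mu,\bar a\rangle\ge\frac{\|\mu\|^2-\langle\mu,\bar a\rangle^2}{2\|\mu\|}=\frac{\|y\|^2-\langle y,\bar a\rangle^2}{2\|\mu\|}\ge\frac{\|y\|^2\|D\xi\|^2}{2\|\mu\|\|\bar\mu\|^2}\ge\frac{\|y\|^2}{Z},$$
where $Z=2\|\mu\|\big(1+\|\bar F\xi\|^2/(s^2\|\xi\|^2)\big)$.

Fix $F$ and $\bar F$, both of which have squared norm at most $rs^2$. Then $\mathbb E\|\mu\|^2\le2S_0^2$. A coordinate of $\xi/\|\xi\|$ has fourth moment at most $3/r^2$, so the ratio in $Z$ has $L^2$ norm at most $\sqrt3$. Hence $\mathbb EZ\le8S_0$. By Cauchy–Schwarz and (11),
$$\mathbb E\frac{\|y\|^2}Z\ge\frac{(\mathbb E\|y\|)^2}{\mathbb EZ}\ge\frac{\|F-\bar F\|_F^2}{4\pi S_0}.$$

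Together with (13), this gives $\mathcal G\ge cT\eta^2rs^2/S_0$. The same bound holds if the supposition in Step 2 fails, because $\sqrt r\,s\le S_0$. Since $T\eta^2=c_2\tau_0/p$, we conclude that
$$\mathcal G\ge c\,\kappa^{-2}S_0\,\tau_0/p .$$
If $L\ge2$, then $1/p=(T/\tau_0)^{r/(2r+1)}$. If $L=1$, then $1/p=\sqrt{Tv(p)/\tau_0}$, and $v(p)\ge v(\tau_0/T)$ because $p\ge\tau_0/T$. Some $\omega$ has regret at least the Bayes regret, which proves the theorem. ∎

#### A.6.2. Proof of Theorem 3

Take $\Theta_0=0$, and let $(m',n')$ be either $(m,r)$ or $(r,n)$. Every $\Theta_\omega$ then has rank at most $r$. Choose $\delta$ so that its Frobenius norm is
$$S'=\min\Big\{S_0,\ \frac{\sigma m'\sqrt{n'}}{4\sqrt{TL}}\Big\}.$$
Since $I\le TLn'$, Lemma 4 applies. The expected reward of the policy in each round is therefore at most $\sqrt L\,\delta\,\mathbb E\|\bar\omega_t\|_F\le\sqrt LS'/2$. By (11), the optimal expected reward is at least $\sqrt{2L/\pi}\,S'$. The Bayes regret is thus at least $c\sqrt LS'T$. Taking the better of the two choices of $(m',n')$ proves the theorem. ∎

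### A.7. Proof of Proposition 1

By restarting on epochs of doubling length, we may assume that $T$ is known and large. Implied constants may depend on the quantities listed in the proposition. Put
$$\lambda=(\log T)/100,\qquad N=\lceil\sqrt T\lambda^{-3/4}\rceil .$$
In this proof, exploring means playing a uniformly random unit vector $a$.

**Phase 1.** Explore for $\lceil T^{2/5}\rceil$ rounds, and let $M$ be the average of $m\,y\,az^\top$. Its summands are i.i.d. with mean $\Theta^*$ and have all moments. Expanding the thirtieth moment of each entry gives $\mathbb E\|M-\Theta^*\|_F^{30}=O(T^{-6})$. So $\|M-\Theta^*\|_F\le T^{-1/6}$, except on an event of probability $O(1/T)$, which adds $O(1)$ to the regret of the later phases.

Condition on a successful outcome. Delete the singular values of $M$ that are at most $T^{-1/6}$. By Weyl's inequality, the result $\tilde\Theta$ has rank $r$. The error $F=\Theta^*-\tilde\Theta$ satisfies $\|F\|_F\le2T^{-1/6}$. Let $P$ be the projector onto the row space of $\tilde\Theta$.

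**Phase 2.** Explore in two groups of rounds:

- the first $N$ rounds with $\lambda\le\|Pz\|^2\le2\lambda$;
- the first $\lceil\lambda N\rceil$ rounds with $\|Pz\|^2\le1/\lambda$.

In all other rounds, play greedily for $\tilde\Theta$.

For large $T$, both events have probability at least $T^{-1/100}$. By (7), the greedy rounds cost $O(\lambda NT^{1/100-1/6})=O(T^{2/5})$ in total. We have $\|\Theta^*z\|\le\|\tilde\Theta Pz\|+\|Fz\|$. An exploring round therefore has expected cost $O(\sqrt\lambda)$ in the first group and $O(1/\sqrt\lambda)$ in the second. Exploration costs $O(N\sqrt\lambda)$ in total.

Let $M_1$ and $M_2$ be the group averages of $m(y-a^\top\tilde\Theta z)az^\top$. By symmetry, $\mathbb EM_i=F(b_iP+I-P)$ for known numbers $b_i$, with $b_1\ge\lambda/r$. Their summands have second moments $O(\lambda)$ and $O(1)$, respectively. Hence
$$\check\Theta=\tilde\Theta+M_1P/b_1+M_2(I-P)$$
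is unbiased for $\Theta^*$, with mean squared error $O(1/(\lambda N))$.

**Phase 3.** Play greedily for a best rank-$r$ approximation $A$ of $\check\Theta$. It satisfies $\|A-\Theta^*\|_F\le2\|\check\Theta-\Theta^*\|_F$.

We claim that $\mathcal L(A)=O(\|A-\Theta^*\|_F^2)$. Let $s_r$ be the smallest nonzero singular value of $\Theta^*$. If $\|A-\Theta^*\|_F\ge s_r/2$, the claim follows from $\mathcal L(A)\le2S$. Otherwise it follows from Lemma 2, because either $r=1$ or $\beta(A)$ is bounded away from zero.

The total regret is therefore
$$O\Big(T^{2/5}+N\sqrt\lambda+\frac T{\lambda N}\Big)=O\big(\sqrt T(\log T)^{-1/4}\big).\qquad∎$$
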